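# Finite Bases of Quotients and Learnable Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when finitely many quotients of a language generate all of its quotients under the Boolean and regular operations. This is so for every language that has a grammar with the extended regular closure property. For a class of languages that includes the substitutable languages and the word problems of groups, it is equivalent to context-freeness. We use the condition to learn a canonical description of all quotients from positive data and membership queries, for strictly more context-free languages than the closure property covers.

**Keywords:** Grammatical inference · Quotients · Extended regular closure · Substitutable languages · Myhill–Nerode theorem

## 1 Introduction

This paper is about the *quotients* $u\backslash L/v=\{\,x\mid uxv\in L\,\}$ of a language $L$, and about how much a learner can find out about them. The setting is that of Kanazawa [9]. The learner reads an enumeration of $L$, may ask polynomially many membership queries after each string, and must eventually settle on a correct hypothesis. The algorithms of [21,10,11,9] describe each nonterminal by an expression built from quotients. The most general of them allows all Boolean and regular operations, and it succeeds on the languages having a grammar with the *extended regular closure property*.

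In [9], these algorithms are contrasted with a learner for regular languages. That learner finds all left quotients of its target, and so arrives at a canonical hypothesis. A nonregular language has infinitely many quotients, and the context-free learner only looks for the few that some grammar happens to need. But this learner is able to combine quotients, so there is a further question to ask. *Do finitely many quotients of $L$ generate all the others under the operations at the learner's disposal?* If so, we call $L$ *finitely based*. With the Boolean operations alone, the condition would characterize the regular languages. With the full set of operations, it does not seem to have been studied.¹

We first show that the answer is yes for every language that these algorithms learn. Any set of quotients that suffices for one grammar generates all quotients, and therefore suffices for every other grammar with the closure property.

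Our main theorem is a converse. Call $L$ *almost substitutable* if each of its quotients is a finite union of syntactic congruence classes. This is a weakening of the substitutability conditions of [6,20,12], and uncountably many languages satisfy it. We prove that *an almost substitutable language is context-free if and only if it is finitely based*. As in the Myhill–Nerode theorem, a grammar is obtained from a finiteness condition on the quotients alone. The expressions relating the quotients may use intersection and complement, so they cannot be read as productions, and the grammar has to be found in another way.²

Outside this class the converse fails, and there are finitely based context-free languages that have no grammar with the closure property. We give an algorithm that, for a suitable value of its one parameter, learns any finitely based context-free language. It is set-driven and consistent, and it converges to a canonical system of equations between quotients.

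We begin with the passage from grammars to bases, which is short. The converse occupies Section 3, and the examples and the algorithm are in Section 4.

> ¹ The closest classical result is Wechler's [18]; see also [19]. For languages, it says that $L$ is context-free if and only if it belongs to a family that is finitely generated under union and concatenation and closed under left quotients. The generators there are auxiliary languages, in effect the nonterminals of a grammar. Ours must be quotients of $L$ itself.
>
> ² Clark [5] and Kuriyama [13] build grammars from congruence classes under finiteness assumptions on prime classes. Those assumptions concern factorization under concatenation, and serve as sufficient conditions. For word problems of groups, context-freeness has the well-known characterization of Muller and Schupp [15].

## 2 Context-Free Grammars

Fix a nonempty finite alphabet $\Sigma$. A *context* is a pair $(u,v)\in\Sigma^*\times\Sigma^*$. The *regular operations* are union, concatenation, Kleene star, and the constants $\varnothing$, $\{\varepsilon\}$ and $\{a\}$ for $a\in\Sigma$. Adding intersection and complement gives the *extended regular operations*.

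An *expression over* a set $C$ of contexts is built with the extended regular operations from atoms $c^{\triangleleft}$, where $c\in C$. Its denotation $[\![e]\!]^L$ relative to $L$ is determined by $[\![(u,v)^{\triangleleft}]\!]^L=u\backslash L/v$. A set is *definable from* $C$ if it is denoted by an expression over $C$. We call $C$ a *basis* for $L$ if every quotient of $L$ is definable from $C$. Thus $L$ is finitely based when it has a finite basis.

We will need Brzozowski's rules [2]. The map $K\mapsto a\backslash K$ commutes with the Boolean operations, and

$$
a\backslash K^*=(a\backslash K)K^*,\qquad
a\backslash(K_1K_2)=\begin{cases}(a\backslash K_1)K_2\cup a\backslash K_2&\text{if }\varepsilon\in K_1,\\ (a\backslash K_1)K_2&\text{otherwise.}\end{cases}\tag{1}
$$

Symmetric rules hold for $K/a$.

Let $G=(N,\Sigma,P,S)$ be a context-free grammar, let $L=L(G)$, and put $V=N\cup\Sigma$. Given a tuple $X=(X_A)_{A\in N}$ of languages and $\alpha\in V^*$, let $X(\alpha)$ be the language obtained from $\alpha$ by substituting $X_A$ for each $A$. For $R\subseteq V^*$, let $X(R)=\bigcup_{\alpha\in R}X(\alpha)$.

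The tuple $X$ is a *sound pre-fixed point* (SPP) of $G$ if $X_S=L$ and $X_A\supseteq X(\alpha)$ for every production $A\to\alpha$. The least SPP consists of the sets $L_G(A)$ of terminal strings derived from the nonterminals. The grammar has the *extended regular closure property* if the components of some SPP are obtained from quotients of $L$ by extended regular operations. The *intersection closure property* is defined likewise, with intersection as the only operation [9].

Let us show that every SPP $X$ generates all quotients of $L$. We claim that for each context $(u,v)$ there is a regular set $R\subseteq V^*$ such that

(i) $S\Rightarrow^* u\alpha v$ for all $\alpha\in R$;

(ii) each string in $u\backslash L/v$ is derived from some $\alpha\in R$.

For $(\varepsilon,\varepsilon)$, take $R=\{S\}$. Suppose that $R$ works for $(u,v)$, and let $a\in\Sigma$. For $Z\in V$, let $R_Z$ consist of the strings $\beta_n\dots\beta_1$ ($n\ge0$) for which there are symbols $Z=Z_0,Z_1,\dots,Z_n=a$ and productions

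$$Z_{i-1}\to\gamma_iZ_i\beta_i\quad\text{with }\gamma_i\Rightarrow^*\varepsilon\qquad(1\le i\le n).$$

These strings are read off the paths of a finite graph, so $R_Z$ is regular.³ Hence so is

$$R'=\bigcup_{Z\in V}R_Z\,\{\,\delta\mid \gamma Z\delta\in R\text{ for some }\gamma\Rightarrow^*\varepsilon\,\}.$$

Since $Z\Rightarrow^*a\rho$ for all $\rho\in R_Z$, the set $R'$ satisfies (i) for $(ua,v)$. If $uaxv\in L$, then $ax$ is derived from some $\gamma Z\delta\in R$, where $Z$ is the symbol whose yield contains the initial $a$. The path from $Z$ to this $a$ in the derivation tree gives a $\rho\in R_Z$ with $\rho\delta\Rightarrow^*x$. So (ii) holds as well. The step from $(u,v)$ to $(u,av)$ is symmetric, and the claim follows.

Now $\alpha\Rightarrow^*\beta$ implies $X(\alpha)\supseteq X(\beta)$. So (i) gives $X(R)\subseteq u\backslash L/v$, and (ii) gives the opposite inclusion. Therefore

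$$u\backslash L/v=X(R).\tag{2}$$

A grammar is in *double Greibach normal form* if its productions have the forms $A\to a$ and $A\to a\alpha b$ with $a,b\in\Sigma$, apart from a possible $S\to\varepsilon$. Every context-free language has such a grammar [17]. In this case only $n\le1$ occurs in the definition of $R_Z$, and likewise on the right, so all the sets $R$ are finite. We have proved the following.

**Theorem 1.** *Let $X$ be any SPP of a context-free grammar $G$. Every quotient of $L(G)$ is obtained from the components of $X$ by regular operations. If $G$ is in double Greibach normal form, Kleene star is not needed.*

In particular, if the components of $X$ are definable from $C$, then $C$ is a basis. Conversely, if $C$ is a basis, then each atom of any expression can be replaced by an expression over $C$. So the contexts that a learner needs do not depend on the grammar it is aiming at.

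**Theorem 2.** *Suppose that $L$ has a grammar with the extended regular closure property. Then $L$ is finitely based, and the following are equivalent for a set $C$ of contexts:*

1. *$C$ is a basis for $L$.*
2. *Some grammar for $L$ has an SPP whose components are definable from $C$.*
3. *Every grammar for $L$ with the extended regular closure property has an SPP whose components are definable from $C$.*

> ³ This is the left-corner construction used in conversions to Greibach normal form [17]. What matters here is that it remains exact when the least SPP is replaced by any other.

## 3 Almost Substitutable Languages

Let $L\subseteq\Sigma^*$ be arbitrary. Write $x\equiv y$ if $x$ and $y$ belong to the same quotients of $L$. This is the syntactic congruence, and $[x]$ is the *class* of $x$. Call a set of strings *small* if it meets only finitely many classes. Then $L$ is almost substitutable exactly when all its quotients are small. No uniform bound on the number of classes is required.

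*Example 3.* Regular languages are almost substitutable. So are the substitutable languages of Clark and Eyraud [6], in which every nonempty quotient is a single class. These include the *word problem* of any finitely generated group, that is, the set of strings of generators that evaluate to the identity. For the languages of [20,12], there is a finite partition of $\Sigma^*$ such that strings in the same block and the same quotient are congruent, so they are almost substitutable too.

The Dyck languages are further examples. If $uxv$ is well bracketed, cancelling matching brackets in $x$ leaves a congruent string of length at most $|uv|$.

Finally, consider $\{\,a^nb^nc^n\mid n\ge0\,\}$. If $uxv=a^nb^nc^n$ and $n>|uv|$, then $x$ contains $ab^nc$, and $(u,v)$ is the only context that completes $x$ to a string of the language. So all but finitely many members of a quotient are congruent to one another.

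Subsets, finite unions and concatenations of small sets are small. For sets $Y$ and $K$, put $Y\backslash K=\bigcup_{y\in Y}y\backslash K$ and $K/Y=\bigcup_{y\in Y}K/y$. The quotient $y\backslash(u\backslash L/v)=uy\backslash L/v$ depends on $y$ only through $[y]$, and similarly on the right. So an almost substitutable language has the following property.

$(*)$ If $K$ is a finite union of quotients and $Y$ is small, then $Y\backslash K$ and $K/Y$ are finite unions of quotients, and hence are small.

We are going to construct a grammar from a finite basis. The first step limits what an expression can detect across a cut in a string. The second shows that certain strings, which we call stems, form a small set. The third uses stems to parse the strings of $L$.

### 3.1 Cuts

This step needs no assumption on $L$. Call a set $\mathcal C\subseteq\Sigma^*\times\Sigma^*$ *hereditary* if $(y,z)\in\mathcal C$ implies $(s,t)\in\mathcal C$ for every suffix $s$ of $y$ and every prefix $t$ of $z$. A language $K$ is *finite-state across* $\mathcal C$ if there is a coloring $\tau$ of $\Sigma^*$ with finitely many colors such that

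$$\tau(y)=\tau(y')\ \text{ and }\ (y,z),(y',z)\in\mathcal C\quad\Longrightarrow\quad(yz\in K\iff y'z\in K).\tag{3}$$

$(**)$ If $\mathcal C$ is hereditary, the languages that are finite-state across $\mathcal C$ are closed under the extended regular operations.

The proof is the usual subset construction. For a constant $K$, color $y$ by $y\backslash K$. Now let $\tau_1,\tau_2$ be colorings for $K_1,K_2$. The pair $(\tau_1,\tau_2)$ serves for every Boolean combination of $K_1$ and $K_2$. For $K_1K_2$, color $y$ by

$$\bigl(\tau_1(y),\ \{\,\tau_2(y_2)\mid y=y_1y_2,\ y_1\in K_1\,\}\bigr).$$

Assume the premise of (3) and $yz\in K_1K_2$. If $z=z_1z_2$ with $yz_1\in K_1$ and $z_2\in K_2$, then $y'z_1\in K_1$, because $(y,z_1),(y',z_1)\in\mathcal C$. Otherwise $y=y_1y_2$ with $y_1\in K_1$ and $y_2z\in K_2$. Then $y'=y_1'y_2'$ with $y_1'\in K_1$ and $\tau_2(y_2')=\tau_2(y_2)$, and $y_2'z\in K_2$ because $(y_2,z),(y_2',z)\in\mathcal C$. Either way, $y'z\in K_1K_2$.

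For $K_1^*$, color $y$ by the truth value of $y\in K_1^*$ together with the set $\{\,\tau_1(y_2)\mid y=y_1y_2,\ y_1\in K_1^*\,\}$. If $yz\in K_1^*$, then either $y,z\in K_1^*$, or $y=y_1y_2$ and $z=z_1z_2$ with $y_1,z_2\in K_1^*$ and $y_2z_1\in K_1$. In the first case $y'\in K_1^*$. In the second, $y'=y_1'y_2'$ with $y_1'\in K_1^*$ and $\tau_1(y_2')=\tau_1(y_2)$, so $y_2'z_1\in K_1$. Again $y'z\in K_1^*$ in both cases. This proves $(**)$.

### 3.2 Stems

Suppose now that $L$ is almost substitutable and has a finite basis $C$. We may assume $(\varepsilon,\varepsilon)\in C$. The set

$$F=\bigcup_{(u,v)\in C}u\backslash L/v$$

is a finite union of classes. Choose $\ell$ so that each of these classes has a member of length at most $\ell$, and put

$$F'=\Sigma^{\le\ell}\backslash F,\qquad K=\Sigma^{\le\ell+1}\backslash F.$$

These are finite unions of quotients, and $L\subseteq F\subseteq F'\subseteq K$.

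Call a pair $(y,z)$ *clean* if $st\notin F$ whenever $s$ is a suffix of $y$ with $|s|>\ell$ and $t$ is a nonempty prefix of $z$. The clean pairs form a hereditary set.

For $(u,v)\in C$, the quotient $u\backslash L/v$ is finite-state across the clean pairs. To see this, give each string of length at most $\ell$ a color of its own, and color longer strings according to whether they belong to $u\backslash L/v$. This works because a clean pair $(y,z)$ with $|y|>\ell$ and $z\ne\varepsilon$ has $yz\notin F$.

Since $C$ is a basis, $K$ is definable from $C$. So $(**)$ provides a finite coloring $\tau$ such that

$$\tau(y)=\tau(y'),\quad (y,z)\text{ and }(y',z)\text{ clean},\quad yz\in K\qquad\Longrightarrow\qquad y'z\in K.\tag{4}$$

Call $y$ a *stem*, and $z$ a *partner* of $y$, if $(y,z)$ is clean and $yz\in K$. Let $H$ be the set of stems. Our aim is to show that $H$ is small. This does not follow from (4) directly, since a partner of one stem need not form a clean pair with another.

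Define the *rank* of a stem $y$ to be the number of colors taken by the stems that are suffixes of $y$, including $y$ itself. Let $H_m$ be the set of stems of rank at most $m$. Then $H_0=\varnothing$, and $H_m=H$ when $m$ is the number of colors. So it suffices to assume that $H_m$ is small and prove that $H_{m+1}$ is small. Let

$$H'=\{\,y\in H\mid\text{every stem that is a proper suffix of }y\text{ belongs to }H_m\,\}.$$

*Step 1: $H'$ is small.* Let the *signature* of $y$ consist of $\tau(y)$ and the set

$$\{\,[s]\mid s\text{ is a suffix of }y,\ |s|>\ell,\ s\in\Sigma H_m\,\}.$$

Since $\Sigma H_m$ is small, there are finitely many signatures. Fix $y\in H'$ with a partner $z$, and let $y'\in H'$ have the same signature as $y$. We claim that $(y',z)$ is clean.

Suppose not. Take the shortest suffix $s$ of $y'$ such that $|s|>\ell$ and $st\in F$ for some nonempty prefix $t$ of $z$. Write $s=as'$ with $a\in\Sigma$. By the minimality of $s$, the pair $(s',t)$ is clean, and $s't\in a\backslash F\subseteq K$. So $s'$ is a stem. It is a proper suffix of $y'\in H'$, so $s'\in H_m$ and $s\in\Sigma H_m$. As the signatures agree, $y$ has a suffix $s_1\equiv s$ with $|s_1|>\ell$. Then $s_1t\in F$, although $(y,z)$ is clean. This contradiction proves the claim.

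By (4), $y'z\in K$. Thus all members of $H'$ with the signature of $y$ lie in $K/z$, which is small by $(*)$. It follows that $H'$ is small.

*Step 2: $H_{m+1}$ is small.* Let $y\in H_{m+1}$ have a partner $z$. Let $y_0$ be the shortest suffix of $y$ that is a stem of color $\tau(y)$. The stems that are proper suffixes of $y_0$ do not take the color $\tau(y)$, so each of them has rank at most $m$. Hence $y_0\in H'$.

The pair $(y_0,z)$ is clean because $y_0$ is a suffix of $y$, so (4) gives $y_0z\in K$. Therefore $z\in H'\backslash K$. As $yz\in K$, we conclude that

$$H_{m+1}\subseteq K/(H'\backslash K).$$

The right-hand side is small by two applications of $(*)$. This completes the proof that $H$ is small.

### 3.3 Grammar

We next show that every $x\in K$ has a factorization

$$x=t_1\dots t_n,\quad\text{where each }t_i\in\Sigma\cup F'\text{ and each }t_1\dots t_i\text{ is congruent to a stem.}\tag{5}$$

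We read $x$ from left to right, replacing substrings that lie in $F$ by short congruent strings. More precisely, we construct clean pairs $(y_i,z_i)$ such that

$$x=t_1\dots t_iz_i,\qquad y_i\equiv t_1\dots t_i.$$

Start with $(y_0,z_0)=(\varepsilon,x)$. As long as $z_i\ne\varepsilon$, there are two cases.

*Case 1.* There are a suffix $s$ of $y_i$ and a nonempty prefix $t$ of $z_i$ with $st\in F$. Choose them with $t$ as long as possible. Since $(y_i,z_i)$ is clean, $|s|\le\ell$, and so $t\in F'$. Write $y_i=ys$ and $z_i=tz_{i+1}$. Pick $w\equiv st$ with $|w|\le\ell$, and put $t_{i+1}=t$ and $y_{i+1}=yw$.

A suffix of $y_{i+1}$ longer than $\ell$ has the form $s'w$, where $s'$ is a suffix of $y$. If $s'wt'\in F$ for a nonempty prefix $t'$ of $z_{i+1}$, then $(s's)(tt')\in F$, contrary to the choice of $t$. So $(y_{i+1},z_{i+1})$ is clean.

*Case 2.* There are no such $s$ and $t$. Write $z_i=az_{i+1}$ with $a\in\Sigma$, and put $t_{i+1}=a$ and $y_{i+1}=y_ia$. A nonempty suffix of $y_{i+1}$ has the form $sa$, where $s$ is a suffix of $y_i$. If $sat'\in F$ for a prefix $t'$ of $z_{i+1}$, we would be in Case 1. So the new pair is again clean.

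Each step shortens $z_i$, so the process ends. The set $K$ is a union of classes and $y_iz_i\equiv x$, so every $y_i$ is a stem. This proves (5).

Define a grammar $G$ as follows.⁴ Its nonterminals are a start symbol $S$ and the finitely many classes that meet $H\cup F'\cup\Sigma\cup\{\varepsilon\}$. Its productions are

$$
\begin{aligned}
S&\to[x]&&\text{for each class }[x]\subseteq L,\\
[w]&\to w&&\text{for }w\in\Sigma\cup\{\varepsilon\},\\
[xy]&\to[x]\,[y]&&\text{whenever all three classes are nonterminals.}
\end{aligned}
$$

A class derives only its own members, so $L(G)\subseteq L$.

For the other inclusion, we show by induction on $|x|$ that $[x]\Rightarrow^*x$ for all $x\in F'$. This is clear if $x=\varepsilon$. Otherwise $x=ax'$ with $a\in\Sigma$ and $x'\in K$. Factorize $x'=t_1\dots t_n$ as in (5). Each $t_i$ is a letter or a member of $F'$ shorter than $x$, so $[t_i]\Rightarrow^*t_i$. Each $[t_1\dots t_i]$ with $0\le i\le n$ is a nonterminal. The productions $[t_1\dots t_i]\to[t_1\dots t_{i-1}]\,[t_i]$ and $[\varepsilon]\to\varepsilon$ therefore give $[x']\Rightarrow^*x'$, and $[x]\to[a]\,[x']$ completes the derivation. Since $L\subseteq F'$, we have $L(G)=L$.

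It remains to go in the opposite direction. Let $L$ be almost substitutable and context-free, and let $G$ be a grammar for $L$ in which every nonterminal other than $S$ is useful. Following Clark [4], let $\mathrm{cl}(Y)$ be the intersection of all quotients that include $Y$.

Suppose that $YZ\subseteq u\backslash L/v$. For each $z\in Z$ we have $Y\subseteq u\backslash L/zv$, and so $\mathrm{cl}(Y)Z\subseteq u\backslash L/v$. Repeating the argument on the other side gives $\mathrm{cl}(Y)\,\mathrm{cl}(Z)\subseteq u\backslash L/v$. Thus $\mathrm{cl}(Y)\,\mathrm{cl}(Z)\subseteq\mathrm{cl}(YZ)$. Since $\mathrm{cl}(L)=L$, the sets $\mathrm{cl}(L_G(A))$ form an SPP.

Each $L_G(A)$ is included in some quotient, and this quotient consists of finitely many classes. One further quotient suffices to exclude each of these classes that lies outside $\mathrm{cl}(L_G(A))$. So $\mathrm{cl}(L_G(A))$ is a finite intersection of quotients, and $G$ has the intersection closure property. Together with Theorem 2, this gives our main result.

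**Theorem 4.** *For an almost substitutable language $L\subseteq\Sigma^*$, the following are equivalent:*

1. *$L$ is finitely based.*
2. *$L$ is context-free.*
3. *$L$ has a grammar with the intersection closure property.*
4. *$L$ has a grammar with the extended regular closure property.*

In the last argument we may take $G$ to be in double Greibach normal form. By Theorem 1, if an almost substitutable language has a finite basis at all, it has one from which all quotients are definable without complement and Kleene star.

> ⁴ Apart from its start symbol, this grammar is congruential in the sense of Clark [3]. For groups, grammars of this shape correspond to the bounded triangulations of Muller and Schupp [15].

## 4 Finitely Based Languages

The quotients of $\Sigma^*-L$ are the complements of the quotients of $L$. So a language and its complement have the same bases. Together with Theorem 2, this often lets us rule out the closure property without examining any grammar.

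### 4.1 Examples

*Example 5.* Let $L$ be almost substitutable but not context-free. By Theorem 4, neither $L$ nor its complement is finitely based. So the complement has no grammar with the extended regular closure property, even when it is context-free. This applies to the complement of $\{\,a^nb^nc^n\mid n\ge0\,\}$.

A finitely generated group has a context-free word problem if and only if it is *virtually free*, that is, has a free subgroup of finite index [15,7]. By Theorem 4, *a finitely generated group is virtually free if and only if its word problem is finitely based*. Hence the complement of a word problem can have a grammar with the extended regular closure property only if the group is virtually free. This excludes $\mathbb Z^2$ and Thompson's group $V$, although the complements of their word problems are context-free (see [14] for $V$).

*Example 6.* The negative example of Kanazawa and Yoshinaka [11], as given in [9], is

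$$L_1=\{\,a^lb^mc^nd^q\mid l,m,n,q\ge1,\text{ and }l=n\text{ or }m>q\,\}.$$

It too has no finite basis. Given a finite set $C$ of contexts, choose $M\ge1$ with $M>|uv|$ for all $(u,v)\in C$. Let $\mathcal C$ be the hereditary set of pairs $(y,z)$ such that $y$ is a suffix of a string in $a^*b^M$ and $z\in c^*$.

For $(u,v)\in C$ and $i\ge1$, the string $ua^ib^Mc^jv$ has more $b$'s than $d$'s, so its membership in $L_1$ does not depend on $i$. Only finitely many first components of pairs in $\mathcal C$ lie outside $a^+b^M$, so $u\backslash L_1/v$ is finite-state across $\mathcal C$. But for $i,j\ge1$, we have $a^ib^Mc^j\in L_1/d^M$ exactly when $i=j$. So $L_1/d^M$ is not finite-state across $\mathcal C$, and by $(**)$ it is not definable from $C$.

*Example 7.* Here is a finitely based context-free language that has no grammar with the extended regular closure property. It is modelled on $L_1$. With exponents ranging over the nonnegative integers, let

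$$
\begin{gathered}
J_0=\{\,a^lb^mc^n\mid l=m\text{ or }m>n\,\},\qquad J_1=\{a^nb^mc^n\},\qquad J_2=\{b^nc^n\},\\
L_2=J_0\cup\#_1J_1\cup\#_2J_2.
\end{gathered}
$$

Clearly $L_2$ is context-free, and $J_1$ and $J_2$ are its quotients by the contexts in $C=\{(\#_1,\varepsilon),(\#_2,\varepsilon)\}$. Their nonempty one-letter quotients are

$$a\backslash J_1=J_1c,\quad J_1/c=aJ_1,\quad b\backslash J_1=J_1/b=b^*,\quad b\backslash J_2=J_2c,\quad J_2/c=bJ_2.$$

By (1), the sets definable from $C$ are closed under taking quotients. They include $L_2$, because

$$J_0=(J_1\cap a^*J_2)\,c^*\ \cup\ a^*bb^*J_2.$$

So $C$ is a basis.

Suppose that a grammar $G$ for $L_2$ has an SPP $X$ witnessing the extended regular closure property. For each $n$, the strings of $L_2$ with exactly $n$ occurrences of $c$ form a regular set. So every quotient of $L_2$ has a regular intersection with $\{a,b\}^*$. The extended regular operations preserve this property. Hence there is an $h\ge1$ such that each $X_A\cap\{a,b\}^*$ is accepted by a DFA with at most $h$ states.

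Apply Ogden's lemma [16] to $a^pb^pc^{hp}$, with $p$ large and the $a$'s marked. It yields a nonterminal $A$ and a factorization $u_1v_1wv_2u_2$ of this string such that $v_1v_2$ contains an $a$ and

$$S\Rightarrow^*u_1Au_2,\qquad A\Rightarrow^*v_1Av_2,\qquad A\Rightarrow^*w.$$

The string $u_1v_1^2wv_2^2u_2$ belongs to $J_0$, so each of $v_1,v_2$ is a power of a single letter. If $v_1v_2$ contained no $b$, this string would have $l>m$ and $m\le n$. So $v_1\in a^+$, $v_2\in b^+$ and $w\in a^*b^*$.

The string $x=v_1^hwv_2^h$ lies in $X_A\cap\{a,b\}^*$ and begins with $a^h$. Pumping in the DFA gives $a^jx\in X_A$ for some $j>0$. Then $u_1xu_2$ and $u_1a^jxu_2$ both belong to $J_0$. They have the same number $m\le hp$ of $b$'s, and $hp$ occurrences of $c$. So both must have exactly $m$ occurrences of $a$, which is impossible.

If we replace $J_0$ by $J_1\cap a^*J_2=\{a^nb^nc^n\}$, the set $C$ is still a basis, but the language is no longer context-free. So neither implication $1\Rightarrow2$ nor $1\Rightarrow4$ of Theorem 4 holds for arbitrary languages.

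### 4.2 Algorithm

Our learner outputs a basis together with equations that say how to obtain the other quotients. The *children* of a context $(u,v)$ are $(ua,v)$ and $(u,av)$ for $a\in\Sigma$. For a finite set $B$ of contexts, let

$$\partial B=\bigl(\{(\varepsilon,\varepsilon)\}\cup\{\,c\mid c\text{ is a child of a member of }B\,\}\bigr)-B.$$

A *system* consists of $B$, a subset $B_\varepsilon\subseteq B$, and an expression $e_c$ over $B$ for each $c\in\partial B$. It determines languages $Y_c$, for $c\in B\cup\partial B$, by two conditions:

- For $(u,v)\in B$, we have $\varepsilon\in Y_{(u,v)}$ if and only if $(u,v)\in B_\varepsilon$, and $ax\in Y_{(u,v)}$ if and only if $x\in Y_{(ua,v)}$.
- For $c\in\partial B$, the set $Y_c$ is the value of $e_c$ when each atom $b^{\triangleleft}$ is read as $Y_b$.

Whether $x$ satisfies an expression depends only on which substrings of $x$ satisfy its atoms. So the truth values of $x\in Y_c$ are uniquely determined by induction on $|x|$, first for $c\in B$ and then for $c\in\partial B$. They can be computed in polynomial time with a table indexed by substrings and subexpressions. The *language of the system* is $Y_{(\varepsilon,\varepsilon)}$. The same induction proves the following.

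$(\dagger)$ Let $E$ be closed under substrings, and let $B_\varepsilon=\{\,(u,v)\in B\mid uv\in L\,\}$. If $[\![e_c]\!]^L$ and $[\![c^{\triangleleft}]\!]^L$ agree on $E$ for all $c\in\partial B$, then $Y_c$ and $[\![c^{\triangleleft}]\!]^L$ agree on $E$ for all $c\in B\cup\partial B$.

Wrong equations must be refutable on strings assembled from positive data. For this purpose we relax the guardedness condition of [9]. The *weakly guarded* expressions are defined as follows:

- Atoms and constants are weakly guarded.
- If $e_1$ is weakly guarded, so is $e_1\cap e_2$ for any $e_2$.
- If $e_1$ and $e_2$ are weakly guarded, so are $e_1\cup e_2$ and $e_1e_2$.

The *size* of an expression is the number of nodes in its syntax tree. Let $\mathrm{Sub}(T)$ be the set of substrings of members of $T$, and let

$$
\begin{aligned}
\mathrm{Con}(T)&=\{\,(u,v)\mid uxv\in T\text{ for some }x\,\},\\
W_k(T)&=(\mathrm{Sub}(T)\cup\Sigma\cup\{\varepsilon\})^k.
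\end{aligned}
$$

By induction, a weakly guarded expression of size at most $k$ denotes a subset of $W_k(L)$ relative to $L$.

Order contexts $(u,v)$ first by $|uv|$, then by $|u|$, and then lexicographically by $uv$. In this order $\prec$, every context has finitely many predecessors and precedes its children. Moreover, $(u,v)\prec(u',v')$ implies $(ua,v)\prec(u'a,v')$ and $(u,av)\prec(u',av')$. Also fix an order on expressions, first by size and then lexicographically.

Call a context $c$ *redundant* for $L$ if its quotient is denoted by a weakly guarded expression over $\{\,c'\mid c'\prec c\,\}$. Let $B(L)$ be the set of contexts that are not redundant. This set has three properties.

(a) *The quotient of a redundant context $c$ is denoted by a weakly guarded expression over $\{\,c'\in B(L)\mid c'\prec c\,\}$.* This follows by induction along $\prec$, since substituting weakly guarded expressions for atoms preserves weak guardedness. In particular, $B(L)$ is a basis.

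(b) *The children of a redundant context are redundant.* Let $e$ witness the redundancy of $(u,v)$. The rules (1) turn $e$ into a weakly guarded expression for $ua\backslash L/v$. Its contexts have the form $(u',v')$ or $(u'a,v')$ with $(u',v')\prec(u,v)$, so they all precede $(ua,v)$. The case of $(u,av)$ is symmetric.

(c) *If $L$ is context-free and finitely based, then $B(L)$ is finite.* We may assume $L\ne\varnothing$. Take a grammar $G$ for $L$ in double Greibach normal form, without useless nonterminals. For each nonterminal $A$, choose a context $c_A$ whose quotient includes $L_G(A)$. Let $C$ be a finite basis containing all the $c_A$. Apply (2) to the least SPP, so that a given quotient $Q$ is a finite union of products of letters and sets $L_G(A)$. Replacing each $L_G(A)$ by $c_A^{\triangleleft}$ gives a weakly guarded expression $g$ for a superset of $Q$. If $e$ is any expression for $Q$ over $C$, then $g\cap e$ is a weakly guarded one. So every context that comes after all members of $C$ is redundant.

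When $B(L)$ is finite, define the *canonical system* $M(L)$ by taking $B=B(L)$, taking $B_\varepsilon$ as in $(\dagger)$, and letting $e_c$ be the first expression with the property stated in (a). By $(\dagger)$, the language of $M(L)$ is $L$. The system also yields an expression over $B(L)$ for any given quotient: apply (1) one letter at a time, replacing each atom $c^{\triangleleft}$ with $c\in\partial B(L)$ by $e_c$ as it appears.

Algorithm 1 tries to construct $M(L_*)$ for the target language $L_*$, testing equations on $W_k(T_i)$ only.⁵ The *trivial system* for a finite set $T$ has $B=\varnothing$, and its one expression is the union of the strings of $T$ in length-lexicographic order.

**Algorithm 1:** Learner for the finitely based context-free languages.

```
Parameter: A positive integer k
Data: A positive presentation t_1, t_2, ... of L_*; membership oracle for L_*
Result: A sequence of systems M_1, M_2, ...

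for i = 1, 2, ... do
    T_i := {t_1, ..., t_i};  B := ∅;  U := {(ε, ε)}
    while U ≠ ∅ do
        remove the ≺-least context c from U
        if some weakly guarded expression over B of size at most k
           agrees with the quotient of L_* by c on W_k(T_i) then
            e_c := the first such expression
        else if c ∈ Con(T_i) then
            add c to B;  add the children of c to U
        else
            output M_i := the trivial system for T_i;  go to stage i + 1
        end
    end
    output M_i := (B, {(u,v) ∈ B | uv ∈ L_*}, (e_c) for c ∈ ∂B)
end
```

Contexts leave $U$ in strictly increasing order, and $B\subseteq\mathrm{Con}(T_i)$. So the inner loop runs at most $1+2|\Sigma|\,|\mathrm{Con}(T_i)|$ times. For fixed $k$, each round evaluates polynomially many expressions on polynomially many strings, each of polynomial length. If the loop ends normally, then $(\dagger)$ with $E=\mathrm{Sub}(T_i)$ shows that the language of $M_i$ includes $T_i$. The language of the trivial system includes $T_i$ by definition.

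**Theorem 8.** *Fix $k$ and any target $L_*$. The output $M_i$ of Algorithm 1 depends only on the set $T_i$, and its language includes $T_i$. It is computed in time polynomial in the total length of the strings in $T_i$.*

Now suppose that $B_*=B(L_*)$ is finite, and that $k$ is at least the size of every expression in $M(L_*)$. We collect a sample $D\subseteq L_*$ in two parts.

First, each $c\in B_*$ has a nonempty quotient, since the constant $\varnothing$ is weakly guarded. Put one string into $D$ so that $c\in\mathrm{Con}(D)$.

Second, consider each $c\in B_*\cup\partial B_*$ and each weakly guarded $e$ over $B_*$ of size at most $k$ such that $[\![e]\!]^{L_*}\ne[\![c^{\triangleleft}]\!]^{L_*}$. Choose a string on which the two sets differ. It belongs to $W_k(L_*)$, so adding at most $k$ strings of $L_*$ to $D$ puts it into $W_k(D)$. For fixed $k$ and $\Sigma$, the two parts together contain $O((|B_*|+1)^{k+1})$ strings.

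Let $D\subseteq T_i$. We show by induction that the inner loop treats exactly the members of $B_*\cup\partial B_*$, in increasing order, and that $B=\{\,c'\in B_*\mid c'\prec c\,\}$ when it treats $c$. Suppose that all earlier members have been treated correctly. Then only members of $B_*\cup\partial B_*$ have entered $U$. By (b) and the definition of $\partial B_*$, the next member $c$ is either $(\varepsilon,\varepsilon)$ or a child of an earlier member of $B_*$. So $c$ is the least element of $U$. By the choice of $D$, an expression passes the test for $c$ exactly when it denotes the quotient of $c$.

*Case 1.* $c\in B_*$. No expression passes, and $c\in\mathrm{Con}(T_i)$. So $c$ is added to $B$.

*Case 2.* $c\in\partial B_*$. By (a) and the choice of $k$, some expression passes, and the first to do so is the one in $M(L_*)$.

It follows that $M_i=M(L_*)$. In view of (c), we have proved the following.

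**Theorem 9.** *Let $L_*$ be a finitely based context-free language. For all sufficiently large $k$, there is a set $D\subseteq L_*$ of cardinality $O((|B(L_*)|+1)^{k+1})$ such that Algorithm 1 outputs $M(L_*)$ whenever $D\subseteq T_i$. The implied constant depends only on $k$ and $\Sigma$. In particular, the algorithm converges to the same system for $L_*$ on every positive presentation and for every sufficiently large $k$.*

We finish by comparing this with Algorithm 3 of [9]. By Theorem 7 of that paper, Algorithm 3 can converge only if its target has a grammar with the extended regular closure property, whatever its parameters. Every such language is covered by Theorem 9, by Theorem 2, and so is the language of Example 7, which has no such grammar. Our learner also has the set-drivenness and consistency that are given up in [9] in passing from regular to context-free languages, and it has a characteristic sample.

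The comparison has two limits. The hypotheses are systems rather than grammars, and the sample is measured against $M(L_*)$, whose size we have not bounded in terms of a grammar for $L_*$. Also, the value of $k$ needed here may exceed the one needed in [9]. If a grammar is wanted, Theorem 2 shows that the learner has already found all the necessary contexts: every grammar for $L_*$ with the extended regular closure property has an SPP definable from $B(L_*)$.

> ⁵ The test plays the role of closedness in Angluin's observation tables [1], and falling back on the sample itself follows Gold [8]. Distributional learners whose hypotheses go beyond context-free grammars have been given before, for instance for conjunctive grammars [22]. We make no comparison with their classes.
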